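# Fractional Bayes factors for decomposable Gaussian graphical models, one vertex at a time

Claude

*Autonomous unpublished manuscript*

## Summary

This paper gives an elementary proof of the main theorem of Carvalho & Scott (2009), which identifies the hyper-inverse Wishart $g$-prior as an implied fractional prior and evaluates the fractional marginal likelihood of a decomposable Gaussian graphical model. We assume that $0<g<1$ and that the data columns within each clique are linearly independent, and we correct a constant that does not depend on the graph. The proof turns on one cancellation, after which only a normal integral and a gamma integral remain. No Wishart or hyper-Markov theory is used. The same calculation gives both of their information-consistency theorems. The second of these, on conditional regressions, holds at every vertex whose neighbours form a nonempty complete set. When there are at least as many observations as variables, it fails at every vertex with two nonadjacent neighbours.

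*Some key words:* Decomposable graph; Fractional Bayes factor; Gaussian graphical model; Hyper-inverse Wishart distribution; Information consistency.

## 1. Default Bayes factors for graphs

### 1·1. *Introduction*

A Bayesian comparison of Gaussian graphical models needs a marginal likelihood for every candidate graph. For decomposable graphs, Carvalho & Scott (2009) obtained one in closed form by training an improper prior on a fraction of the likelihood (O'Hagan, 1995). This is their Theorem 1. Their Theorems 2 and 3 show that the resulting Bayes factors diverge when the corresponding classical evidence becomes overwhelming.

Their proof of Theorem 1 is a brief appeal to the theory of Dawid & Lauritzen (1993), where the work is done. That theory needs the inverse Wishart integral, the consistency of inverse Wishart marginals, and a construction that combines clique laws into a conjugate law on the graph. Theorem 2 also uses a determinant formula from Lauritzen (1996), and Theorem 3 uses a distributional lemma derived from Roverato (2000). Consonni & La Rocca (2012) reach the marginal likelihood by another route; see also Consonni et al. (2017). They combine the marginalization properties of the Wishart distribution with the prior construction of Geiger & Heckerman (2002).

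We avoid both routes by changing coordinates before the prior is trained. When each vertex is regressed on its earlier neighbours, the Jacobian cancels every matrix determinant in the improper prior. What remains is flat in the regression coefficients and a power of each residual variance. All three theorems then follow from a single regression integral.

The individual tools are familiar. The coordinates go back to Wermuth (1980) and are used by Roverato (2000). A blockwise form of the Jacobian appears in Letac & Massam (2007, Lemma 2.3). The closest calculation is that of Ben-David et al. (2026, Proposition 3.2), who evaluate the same normal–gamma integral for a family defined in regression coordinates and afterwards carry that family to covariance matrices. Our contribution is the direct passage from the improper prior to the three theorems. We prove every step, importing from the theory of graphical models only the existence of perfect orderings.

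### 1·2. *Notation and the hyper-inverse Wishart density*

Let $G$ be a decomposable graph on $\{1,\ldots,p\}$. It has the following two standard properties (Lauritzen, 1996, Proposition 2.17).

(a) Its cliques have an ordering $C_1,\ldots,C_m$ such that, for $i\ge2$, the separator $S_i=C_i\cap(C_1\cup\cdots\cup C_{i-1})$ lies in an earlier clique. We put $S_1=\emptyset$.

(b) Its vertices have a numbering such that the set $P_j$ of earlier neighbours of $j$ is complete for every $j$. Such a numbering is called perfect, and its reverse is a perfect elimination scheme.

For a positive function $f$ of a complete set $A$, with $f(\emptyset)=1$, write
$$
\langle f(A)\rangle=\prod_{i=1}^m\frac{f(C_i)}{f(S_i)}.
$$
Empty products and determinants equal one.

Let $M^+(G)$ be the set of positive-definite $\Sigma$ for which $\Omega=\Sigma^{-1}$ vanishes at all pairs of distinct nonadjacent vertices. The free elements of $\Sigma$ are those on the diagonal and on the edges, and $\mathrm d\Sigma$ is Lebesgue measure on these elements. The hyper-inverse Wishart law $\mathrm{HIW}_G(\delta,D)$ has density $h(G,\delta,D)K(\Sigma;\delta,D)$, where
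$$
K(\Sigma;\delta,D)=\Big\langle|\Sigma_A|^{-\delta/2-|A|}\exp\{-\tfrac12\operatorname{tr}(\Sigma_A^{-1}D_A)\}\Big\rangle,
\qquad
h(G,\delta,D)=\bigg\langle\frac{|D_A/2|^{(\delta+|A|-1)/2}}{\Gamma_{|A|}\{(\delta+|A|-1)/2\}}\bigg\rangle,
\tag{1}
$$
and $\Gamma_a\{(\delta+a-1)/2\}=\pi^{a(a-1)/4}\prod_{i=0}^{a-1}\Gamma\{(\delta+i)/2\}$. Only the clique blocks of $D$ enter. We do not assume that $hK$ integrates to one; for the parameters needed here, this is part of what we prove.

### 1·3. *Fractional marginal likelihoods*

Let the rows of the $n\times p$ matrix $X$ be independent $N(0,\Sigma)$ vectors, and let $X_A$ denote the columns indexed by $A$. We assume throughout that $X_C$ has full column rank for each clique $C$. This holds almost surely if $n\ge\max|C|$, and hence under the condition $n>\max|C|$ of Carvalho & Scott (2009).

Their noninformative prior, and its integral against a power $t>0$ of the likelihood, are
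$$
p_N(\Sigma)=\big\langle|\Sigma_A|^{-|A|}\big\rangle,\qquad
Z(t)=\int_{M^+(G)}p_N(\Sigma)\,p(X\mid\Sigma)^t\,\mathrm d\Sigma.
\tag{2}
$$
For $0<g<1$, the implied fractional prior has density $p_N(\Sigma)p(X\mid\Sigma)^g/Z(g)$. The fractional marginal likelihood is $Q_g(X\mid G)=Z(1)/Z(g)$, and the fractional Bayes factor is $\mathrm{FBF}_g(G_1:G_2)=Q_g(X\mid G_1)/Q_g(X\mid G_2)$.

## 2. Regression coordinates for restricted covariance matrices

Fix any perfect numbering, and put $P_j^+=P_j\cup\{j\}$ and $k_j=|P_j|$. We need two elementary lemmas, both proved in the Appendix. The first replaces cliques by vertices.

**Lemma 1.** *For every $f$ as in § 1·2, $\langle f(A)\rangle=\prod_{j=1}^p f(P_j^+)/f(P_j)$.*

The regression of variable $j$ on the variables in $P_j$ has coefficients and residual variance
$$
\beta_j=\Sigma_{P_j}^{-1}\Sigma_{P_j,j},\qquad v_j=|\Sigma_{P_j^+}|/|\Sigma_{P_j}|,
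$$
and likelihood
$$
\ell_j=\frac{p(X_{P_j^+}\mid\Sigma)}{p(X_{P_j}\mid\Sigma)}=(2\pi v_j)^{-n/2}\exp\bigg(-\frac{\|X_j-X_{P_j}\beta_j\|^2}{2v_j}\bigg).
$$

**Lemma 2.** *The map $\Sigma\mapsto(\beta_j,v_j)_{j=1}^p$ is a bijection from $M^+(G)$ onto $\prod_j\{\mathbb R^{k_j}\times(0,\infty)\}$, and*
$$
p(X\mid\Sigma)=\prod_j\ell_j,\qquad|\Sigma|=\prod_jv_j,\qquad\mathrm d\Sigma=\prod_j|\Sigma_{P_j}|\,\mathrm d\beta_j\,\mathrm dv_j.
$$

We write $\hat\beta_j$ for the least-squares estimate in the $j$th regression. Its residual sum of squares is $r_j=|X_{P_j^+}'X_{P_j^+}|/|X_{P_j}'X_{P_j}|$, which is positive by the rank assumption.

## 3. The hyper-inverse Wishart $g$-prior as a fractional prior

**Theorem 1.** *Let $G$ be decomposable, let $X_C$ have full column rank for every clique $C$, and let $0<g<1$. The fractional prior implied by $p_N$ is $\mathrm{HIW}_G(gn,gX'X)$, and*
$$
Q_g(X\mid G)=(2\pi)^{-(1-g)np/2}\,\frac{h(G,gn,gX'X)}{h(G,n,X'X)}=\prod_{j=1}^pq(k_j,r_j),
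\tag{3}
$$
*where*
$$
q(k,r)=g^{k+gn/2}\,\frac{\Gamma\{(n+k)/2\}}{\Gamma\{(gn+k)/2\}}\,(\pi r)^{-(1-g)n/2}.
$$

*Proof.* The lemmas give $p(X\mid\Sigma)=\langle p(X_A\mid\Sigma)\rangle$ and $\langle c^{|A|}\rangle=c^p$ for any $c>0$. Hence, for $t>0$,
$$
p_N(\Sigma)\,p(X\mid\Sigma)^t=(2\pi)^{-tnp/2}K(\Sigma;tn,tX'X).
\tag{4}
$$

By Lemma 1, vertex $j$ contributes to $p_N$ the factor
$$
(v_j|\Sigma_{P_j}|)^{-k_j-1}|\Sigma_{P_j}|^{k_j}=v_j^{-k_j-1}|\Sigma_{P_j}|^{-1}.
$$
The last determinant cancels the Jacobian in Lemma 2, leaving
$$
p_N(\Sigma)\,\mathrm d\Sigma=\prod_jv_j^{-k_j-1}\,\mathrm d\beta_j\,\mathrm dv_j.
\tag{5}
$$
By Tonelli's theorem, $Z(t)=(2\pi)^{-tnp/2}\prod_jJ_j(tn,t)$. Here, with $Y=X_{P_j}$ and the subscript dropped from $k$, $r$, $\beta$ and $v$,
$$
\begin{aligned}
J_j(\delta,t)&=\int_0^\infty\!\!\int_{\mathbb R^k}v^{-\delta/2-k-1}\exp\bigg(-\frac{t\|X_j-Y\beta\|^2}{2v}\bigg)\mathrm d\beta\,\mathrm dv\\
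&=\pi^{k/2}\,|tY'Y/2|^{-1/2}\;\Gamma\{(\delta+k)/2\}\,(tr/2)^{-(\delta+k)/2}
\end{aligned}
\tag{6}
$$
for $\delta,t>0$. To obtain the second line, write $\|X_j-Y\beta\|^2=r+\|Y(\beta-\hat\beta)\|^2$. The normal integral in $\beta$ gives $(\pi v)^{k/2}|tY'Y/2|^{-1/2}$, and a gamma integral in $1/v$ remains.

Now apply Lemma 1 to $h(G,\delta,tX'X)$. Vertex $j$ contributes
$$
\frac{\{(tr/2)\,|tY'Y/2|\}^{(\delta+k)/2}}{|tY'Y/2|^{(\delta+k-1)/2}}\times\frac{1}{\pi^{k/2}\,\Gamma\{(\delta+k)/2\}}=\frac1{J_j(\delta,t)}.
$$
Thus $Z(t)=(2\pi)^{-tnp/2}/h(G,tn,tX'X)$. Dividing (4) by $Z(t)$ at $t=g$ identifies the fractional prior, and $Z(1)/Z(g)$ gives the first form in (3). The second form follows from (6), since
$$
(2\pi)^{-(1-g)n/2}J_j(n,1)/J_j(gn,g)=q(k_j,r_j).\qquad\square
$$

Equation (8) of Carvalho & Scott (2009) has $(2\pi)^{-np/2}$ as its leading constant. This omits the factor $(2\pi)^{gnp/2}$ contributed by $1/Z(g)$. The factor is the same for all graphs, so no Bayes factor is affected. The product in (3) agrees with the formula of Consonni & La Rocca (2012), as displayed for $g=1/n$ by Leppä-aho et al. (2017).

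## 4. Information consistency

### 4·1. *Tests between two graphs*

Let $\hat\Omega_G$ be the maximum likelihood estimate of $\Omega$ under $G$. The classical test of the empty graph $G_0$ against $G_A$ rejects for small values of $b=|\hat\Omega_{G_0}|/|\hat\Omega_{G_A}|$.

**Theorem 2.** *Under the assumptions of Theorem 1, $Q_g(X\mid G)=\kappa_G|\hat\Omega_G|^{(1-g)n/2}$, where $\kappa_G>0$ depends only on $G$, $n$ and $g$. In particular, if $G_A$ satisfies those assumptions and $n$ and $g$ are fixed, then $\mathrm{FBF}_g(G_0:G_A)\to0$ as $b\to0$.*

*Proof.* By Lemma 2, the factors $\ell_j$ can be maximized separately, at $\beta_j=\hat\beta_j$ and $v_j=r_j/n$. Therefore $|\hat\Omega_G|=\prod_j(n/r_j)$. Substitution in (3) proves the first claim, and gives
$$
\mathrm{FBF}_g(G_0:G_A)=(\kappa_{G_0}/\kappa_{G_A})\,b^{(1-g)n/2}.\qquad\square
$$

### 4·2. *Tests for the regression of a vertex on its neighbours*

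Let $u$ be a vertex with $k\ge1$ neighbours, and put $z=X_u$. Given the other columns, $z$ follows a normal regression $M_A$ on its neighbours, with precision $\phi=\Omega_{uu}$ and likelihood $\ell$, say. Let $r$ be the residual sum of squares of this regression. The usual statistic for testing the null regression $M_0$ is $F=\{(z'z-r)/k\}/\{r/(n-k)\}$.

The marginal likelihood $m_A$ is the expectation of $\ell^{1-g}$ under the fractional prior. Define $m_0$ in the same way from the empty graph, and put $\mathrm{BF}_g(M_A:M_0)=m_A/m_0$.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that the neighbours of $u$ form a nonempty complete set, as they do if $u$ is not isolated and comes first in a perfect elimination scheme. Then*
$$
\mathrm{BF}_g(M_A:M_0)=c\,\bigg(1+\frac{kF}{n-k}\bigg)^{(1-g)n/2},
\tag{7}
$$
*where $c>0$ depends only on $k$, $n$ and $g$. For fixed $n$ and $g$, the Bayes factor therefore diverges as $F\to\infty$.*

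*Proof.* Moving $u$ to the end of a perfect numbering leaves the numbering perfect, so we may take $u=p$ and $\ell=\ell_p$. By (5), the pairs $(\beta_j,v_j)$ are independent under the fractional prior, with densities proportional to $v_j^{-k_j-1}\ell_j^g$. Hence
$$
m_A=(2\pi)^{-(1-g)n/2}J_p(n,1)/J_p(gn,g)=q(k,r),
$$
and likewise $m_0=q(0,z'z)$. Since $z'z/r=1+kF/(n-k)$, we obtain (7). $\square$

Equation (13) of Carvalho & Scott (2009) corresponds to a slightly different convention, in which $\ell^{1-g}$ is first normalized to a density in $z$. In that case
$$
m_A=\{(1-g)/(2\pi)\}^{n/2}J_p(n+gn,1)/J_p(gn,g).
$$
By (6), this is a constant multiple of $r^{-n/2}$. Thus (7) holds with exponent $n/2$ and a different constant, and the conclusion is unchanged.

### 4·3. *Remarks*

Carvalho & Scott (2009, § 4·4) leave open whether their Theorem 3 extends to every vertex. The same coordinates show that it does not.

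**Proposition 1.** *Let $G$ be decomposable, $n\ge p$ and $0<g<1$. If $u$ has two nonadjacent neighbours, there is a family of data matrices of full column rank along which $F\to\infty$ while $\mathrm{BF}_g(M_A:M_0)$ remains bounded, under either convention.*

*Proof.* Call the two neighbours $a$ and $a'$. Fix linearly independent columns for all vertices other than $u$, and a unit vector $e$ orthogonal to them. Put $z=X_a+X_{a'}+\varepsilon e$ and let $\varepsilon\downarrow0$. Then $r=\varepsilon^2$ and $z'z$ has a positive limit, so $F\to\infty$ and $m_0$ has a positive limit.

At $\varepsilon=0$, the only linear relation among the columns involves $u$, $a$ and $a'$, and no clique contains all three. Every $X_C$ therefore keeps full rank. It follows that $\hat\beta_j$, $(X_{P_j}'X_{P_j})^{-1}$ and $r_j$ have finite limits, the last being positive. The integrand in (6) shows that, under the fractional prior,
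$$
v_j^{-1}\sim\mathrm{Ga}\{(gn+k_j)/2,\;gr_j/2\},\qquad(\beta_j\mid v_j)\sim N\{\hat\beta_j,\;v_j(gX_{P_j}'X_{P_j})^{-1}\},
$$
where the gamma law is parameterized by shape and rate. The likelihood factorization in Lemma 2 gives
$$
\phi=v_u^{-1}+\sum_{j:\,u\in P_j}\beta_{ju}^2/v_j,
$$
so every positive moment of $\phi$ stays bounded. Under either convention, the fractional likelihood is at most a constant times a positive power of $\phi$. Hence $m_A$ stays bounded. $\square$

## Appendix

*Proof of Lemma 1.* We use Möbius inversion, as in the usual proof of the Hammersley–Clifford theorem (Lauritzen, 1996). Define $\psi$ on nonempty complete sets, recursively in their size, by $f(A)=\prod_{\emptyset\ne B\subseteq A}\psi(B)$.

A nonempty complete set $B$ satisfies $B\subseteq C_i$ and $B\not\subseteq S_i$ for exactly one $i$, the index of the first clique containing $B$. It satisfies $B\subseteq P_j^+$ and $B\not\subseteq P_j$ for exactly one $j$, its last vertex. Both sides of the identity therefore equal the product of $\psi(B)$ over all nonempty complete sets $B$. $\square$

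*Proof of Lemma 2.* We use induction on $p$, the case $p=1$ being immediate. Positive-definite matrices $\Sigma$ correspond one-to-one to triples of a positive-definite $T$ of order $p-1$, a vector $\gamma\in\mathbb R^{p-1}$ and a scalar $v>0$, through
$$
\Sigma=\begin{pmatrix}T&T\gamma\\ \gamma'T&v+\gamma'T\gamma\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}T^{-1}+\gamma\gamma'/v&-\gamma/v\\-\gamma'/v&1/v\end{pmatrix}.
$$
Here $|\Sigma|=v|T|$. Under $N(0,\Sigma)$, the vector $y$ of the first $p-1$ variables is $N(0,T)$, and the last variable is conditionally $N(\gamma'y,v)$.

Write $P=P_p$. The last column of $\Sigma^{-1}$ has the zeros required by $G$ if and only if $\gamma$ vanishes outside $P$. In that case $\gamma\gamma'$ vanishes outside $P\times P$. Because $P$ is complete, the remaining zeros are present if and only if $T\in M^+(G-p)$, where $G-p$ is the graph with vertex $p$ deleted.

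The free elements of $\Sigma$ are then those of $T$, together with
$$
\Sigma_{P,p}=T_P\gamma_P,\qquad\Sigma_{pp}=v+\gamma_P'T_P\gamma_P.
$$
Thus $(\gamma_P,v)=(\beta_p,v_p)$. For fixed $T$, the displayed map is a bijection onto the values that make $\Sigma_{P_p^+}$ positive definite, and its Jacobian is $|T_P|=|\Sigma_P|$. The elements of $T$ do not involve $(\beta_p,v_p)$, so the Jacobians multiply. The induction hypothesis for $G-p$ now gives the bijection and the three identities.

The same induction shows that the free elements determine $\Sigma$ and range over all arrays whose blocks on the sets $P_j^+$ are positive definite. Each $P_j^+$ lies in a clique and each clique is some $P_j^+$, so this is the usual domain of the hyper-inverse Wishart density. $\square$
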